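\documentclass[twocolumn,twoside,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{The Exact History-Stack Depth for Constant-Factor Minimax Estimation of Lipschitz Disturbances Without Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Concurrent learning estimates a disturbance through a singular gain by reusing a stack of recorded samples. However, the existing ultimate error bound does not say how many samples are needed, or how much precision is lost by discarding the others. In this paper, we consider a $p$-dimensional Lipschitz disturbance sampled through known gains of rank at least $p-q$. We design an observer that stores at most $2^{q+1}-1$ samples. At every time and in every direction, its error is at most $4(1+\chi)115^q$ times the minimax error attainable from all past samples. Here $\chi$ is a partial condition number of the gains, which is zero for noise-free samples and at most one for $q=p-1$. No excitation condition is assumed. The depth is exact: a deterministic observer whose only record of past measurements is a shorter stack achieves no finite factor. The upper bound extends, at the sampling instants, to every concave modulus of continuity, with a depth logarithmic in the ratio of the horizon to the smallest sampling gap.
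\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{isturbance} observers reconstruct the unknown inputs of a plant so that a controller can compensate for them~\cite{chen}. When the disturbance gain is invertible, the latest measurement reveals the whole input. In epidemic networks, population models, and robots, however, the gain depends on the state and can lose rank. Persistent excitation (PE) may then fail, and the missing directions have to be inferred from the past. Concurrent learning (CL) does this with a history stack of recorded samples~\cite{chowdhary,kamalapurkar}. For a constant unknown in $\R^p$, any stack of full rank ensures identifiability, so $p$ well-chosen samples are enough.

Zhang, Liu, Liu, Qiu, and Buss~\cite{zhang} carried CL over to time-variant disturbances $d(t)$. Their observer is $\dot{\hat d}=(\Lambda-\kappa S)\hat d+\kappa X$, where $\Lambda$ is diagonal and Hurwitz, and $S$, $X$ are weighted sums over the stack. Their main theorem states that if $\kappa S>\omega_0I+\Lambda$ for some $\omega_0>0$, then the error is uniformly ultimately bounded (UUB) by a multiple of $\overline\xi_t/\omega_0$. Here $\overline\xi_t$ is an assumed bound on an error accumulated from the residual $\dot d-\Lambda d$. Nevertheless, a deeper stack affects both $\omega_0$ and $\overline\xi_t$. The theorem neither bounds the required depth nor compares the error with what the data allow. The compact error sets obtained in~\cite{gaudio} under finite or persistent excitation likewise come without such a comparison.

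The natural benchmark is the minimax error of optimal recovery~\cite{micchelli,milanese}. Exact set-membership recursions keep all the available information, but their complexity can grow with time~\cite{hill}. In practice, old constraints are therefore dropped~\cite{tanaskovic}. Recently, Baranowski~\cite{baranowski} showed that $n^2$ scalar samples are sufficient, and sometimes necessary, to attain the minimax $\ell_\infty$ error for an observable $n$-state linear system. That result concerns a fixed time and a system without unknown inputs.

Mathematically, the closest work is the finiteness principle for Lipschitz selections, due to Shvartsman~\cite{shv01,shv02} and to Fefferman and Shvartsman~\cite{fs}. For convex sets of dimension at most $q$, it reduces the existence of a Lipschitz selection, up to a constant, to subproblems on $2^{q+1}$ points, and this number is optimal. In our noise-free setting, it implies that a grossly wrong value of $d(t)$ can be refuted by $2^{q+1}-1$ samples. Those samples are chosen with hindsight, and they depend on both the value and the time. An observer needs one set of samples that serves for all values, and it cannot recall a sample once it has been discarded.

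In this paper, we show that these two requirements cost no additional samples. We assume known gains of rank at least $p-q$. The choice $q=p-1$ allows all nonzero gains. The contribution has two parts.
\begin{itemize}
\item Firstly, for Lipschitz disturbances, we give a causal selection procedure of depth $2^{q+1}-1$ whose error is within the factor $4(1+\chi)115^q$ of the minimax error at all times. The partial condition number $\chi$ is defined in \eqref{eq:chi}. For given $q$ and $\chi$, neither the depth nor the factor depends on $p$, the horizon, or the excitation. With a further factor depending on the condition number of $\Lambda$, the result covers the disturbance model of~\cite{zhang}. With a logarithmically deeper stack, it covers H\"older disturbances at the sampling instants of a finite horizon.
\item Secondly, we prove that one sample fewer makes every finite factor impossible. This holds for all deterministic observers that remember measurements only through their stack, even if they select samples by looking at the measured values.
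\end{itemize}
Two ideas are borrowed. Pairing constraints to gain one dimension at a time comes from the theory of Lipschitz selections~\cite{shv01,shv22}. Replacing a stored item only after an improvement by a factor of two is the doubling technique of geometric streaming algorithms~\cite{chan}. Our proofs do not use the finiteness principle.

Section~\ref{sec:pre} sets up the problem and the benchmark. Section~\ref{sec:main} gives the observer and the two theorems. Section~\ref{sec:case} applies them to three cases, and Section~\ref{sec:con} concludes. The proofs are collected in the appendix.

\textit{Notations:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\Ball$ is the closed unit ball of $\R^p$, with $\infty\Ball=\R^p$. Sums of sets are Minkowski sums. The singular values of $L$ are $\sigma_1(L)\ge\sigma_2(L)\ge\cdots$, and $\mathbf e_k$ is the $k$-th coordinate vector. We set $0/0=0$, $a/0=\infty$ for $a>0$, and $a/\infty=0$. A function $f$ \emph{has modulus} $\omega$ if $\|f(s)-f(s')\|\le\omega(|s-s'|)$ for all $s,s'$.

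\section{Preliminaries}\label{sec:pre}

This section introduces the samples, the benchmark, and the class of observers whose depth we determine.

\subsection{Problem Formulation}

As in~\cite{zhang}, the disturbance $d(t)\in\R^p$ enters a plant with measured state $x$ through the regular form
\begin{equation}\label{eq:plant}
\dot z=\gamma(x,u)+BL(x)d(t),\qquad B^\top B=I,
\end{equation}
where $z=\psi(x)$. At instants $0\le t_1<t_2<\cdots$, finitely many in each bounded interval, we evaluate $B^\top(\dot z-\gamma)$. For the discrete-time model of~\cite{zhang}, $\dot z$ is replaced by the forward difference quotient. Both cases give the samples
\begin{equation}\label{eq:data}
y_j=L_jd(t_j)+\delta_j,\qquad\|\delta_j\|\le\epsilon_j,
\end{equation}
where $L_j=L(x(t_j))$ and $\epsilon_j\ge0$ are known at time $t_j$. The noise $\delta_j$ accounts, for instance, for differentiation errors. The setting of~\cite{zhang} is $\epsilon_j=0$.

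A disturbance is \emph{admissible} if it has the modulus
\begin{equation}\label{eq:omega}
\omega(\tau)=\min_{1\le i\le m}(b_i+M_i\tau),\quad b_i,M_i\ge0,\quad b_1=0.
\end{equation}
Our main case is $m=1$, the Lipschitz class $\omega(\tau)=M\tau$. Larger $m$ will serve for rougher disturbances.

Samples with $L_j=0$ carry no information and are deleted from the sequence. We fix $q\in\{0,\dots,p-1\}$ such that $\operatorname{rank}L_j\ge p-q$ for all $j$ and
\begin{equation}\label{eq:chi}
\chi=\sup_{j:\,\epsilon_j>0}\frac{\sigma_1(L_j)}{\sigma_{p-q}(L_j)}<\infty,
\end{equation}
where $\chi=0$ if all samples are noise-free. The choice $q=p-1$ is always possible and gives $\chi\le1$. Often $q$ is much smaller. For example, the epidemic model in~\cite{zhang} has the gain $(I-\mathrm{diag}(x))W\mathrm{diag}(x)$. If $W$ is invertible, its rank deficiency is at most the number of nodes with $x_i\in\{0,1\}$.

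\subsection{The Minimax Error}

Fix the sequence $(t_j,L_j,\epsilon_j)$ and a matrix $H$ with $p$ columns. The minimax error at time $t$ is
\[
E_H(t)=\inf_{\hat d}\ \sup_{d,\delta}\ \|H(d(t)-\hat d)\|.
\]
The infimum is over all functions $\hat d$ of all samples with $t_j\le t$, and the supremum is over admissible disturbances and noises. The matrix $H$ selects the directions of interest, and we write $E=E_I$.

Let $\cK(t)$ be the set of values $f(t)$ of all functions $f:[0,t]\to\R^p$ that have modulus $\omega$ and satisfy
\begin{equation}\label{eq:K}
\|L_jf(t_j)\|\le\epsilon_j\quad\text{for all }t_j\le t.
\end{equation}
With $R_H(t)=\sup_{v\in\cK(t)}\|Hv\|$, a standard argument~\cite{micchelli} gives
\begin{equation}\label{eq:minimax}
R_H(t)\le E_H(t)\le2R_H(t).
\end{equation}
Indeed, both $f$ and $-f$ can produce zero data, which proves the first inequality. For the second, output $d'(t)$ for any admissible $d'$ consistent with the data. Then $(d-d')/2$ has modulus $\omega$ and satisfies \eqref{eq:K}.

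\begin{remark}
The benchmark refers to the samples \eqref{eq:data}. In the noise-free discrete-time model with every step sampled, it also limits observers that see the entire state trajectory. If $d$ has modulus $\omega/2$ and $f$ is as above, then $d\pm f/2$ are admissible and generate the same trajectory as $d$. Every observer thus errs by at least $\|Hf(t)\|/2$ on one of them.
\end{remark}

\subsection{Stack Observers}

\begin{definition}\label{def:stack}
A \emph{stack observer of depth $N$} is a deterministic rule of the following form. After sample $j$, it holds all triples $(t_l,L_l,\epsilon_l)$ with $l\le j$, an index set
\[
\cA(j)\subseteq\cA(j-1)\cup\{j\},\quad|\cA(j)|\le N,\quad\cA(0)=\emptyset,
\]
and the measurements $y_l$, $l\in\cA(j)$. It chooses $\cA(j)$ from what it held before and the new sample. Its estimate $\hat d(t)$ is a function of $t$ and of what it holds at time $t$.
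\end{definition}

Neither linearity nor a limit on computation is imposed. We write $\tilde d=d-\hat d$ for the estimation error.

\section{Main Results}\label{sec:main}

We first describe the observer and its sample selection. Then we bound its error and show that its depth cannot be reduced.

\subsection{The Disturbance Observer}

A \emph{cost} is a finite sum $J(v)=\sum_l\|A_lv-a_l\|^2/\varrho_l^2$ with $\varrho_l\in[0,\infty]$. A term with $\varrho_l=0$ is an equality constraint. Let $J^0$ be the same sum with all $a_l=0$. If $J$ is finite somewhere, its minimum-norm minimizer $c$ is linear in the $a_l$, and the normal equations give
\begin{equation}\label{eq:pyth}
J(v)=J(c)+J^0(v-c).
\end{equation}
The set $\cF=\{J^0\le1\}$ is a possibly degenerate ellipsoid, with orthonormal axes and semi-axes $0\le r_1(\cF)\le\dots\le r_p(\cF)\le\infty$. Let $Q_k(\cF)$ be the orthogonal projector onto the first $k$ axes, with ties broken by a fixed scale-invariant rule. Then
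\begin{subequations}
\begin{align}
\|Q_k(\cF)v\|&\le r_k(\cF)&&\text{if }v\in\cF,\label{eq:short}\\
(I-Q_k(\cF))v&\in\cF&&\text{if }\|v\|\le r_{k+1}(\cF).\label{eq:long}
\end{align}
\end{subequations}

The observer has one \emph{register} $(k,i)$ for each level $k=p-q,\dots,p$ and each $i=1,\dots,m$. It holds an orthogonal projector $\Pi_{k,i}$, a center $c_{k,i}$, a radius $\rho_{k,i}$, and a set $\cA_{k,i}$ of sample indices. Initially each register is \emph{empty}, with content $(0,0,\infty,\emptyset)$. A nonempty register of level $k$ asserts that $k$ directions of the disturbance are known to within its radius. Between samples, the radii grow as
\[
\dot\rho_{k,i}=M_i.
\]
The cost of a register is $J_{k,i}(v)=\|\Pi_{k,i}(v-c_{k,i})\|^2/\rho_{k,i}^2$, and the estimate is the minimum-norm solution of
\begin{equation}\label{eq:obs}
\hat d(t)\in\arg\min_v\ \max_{k,i}J_{k,i}(v).
\end{equation}
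The minimum is attained, because the objective is closed, convex, and coercive modulo the common kernel of the projectors.

\subsection{History Sample Selection}

At time $t_j$, the observer calls Algorithm~\ref{alg} as
\[
\textsc{Offer}\big(p-q,\ \|L_jv-y_j\|^2/\epsilon_j^2,\ \{j\}\big).
\]
The history stack is the union of the sets $\cA_{k,i}$.

\begin{algorithm}[htbp]
\caption{$\textsc{Offer}(k,J,\cB)$}\label{alg}
\begin{algorithmic}[1]
\STATE $\cF\gets\{J^0\le1\}$, \ $r\gets r_k(\cF)$, \ $Q\gets Q_k(\cF)$
\STATE $c\gets$ the minimum-norm minimizer of $J$
\FOR{$i=1$ \TO $m$}
\IF{$k<p$}
\STATE $\textsc{Offer}\big(k+1,\ \tfrac12(J+J_{k,i}),\ \cB\cup\cA_{k,i}\big)$
\ENDIF
\IF{$r+b_i<\rho_{k,i}/2$}
\STATE $(\Pi_{k,i},c_{k,i},\rho_{k,i},\cA_{k,i})\gets(Q,c,r+b_i,\cB)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each call presents a \emph{candidate} to the registers of its level. Before a register decides between the candidate and its own content, Line~5 passes their combination to the next level. Thus, a direction that only the pair reveals is examined before either member is dropped. For $m=1$, a sample triggers $q+1$ calls, each with one least-squares problem and one eigendecomposition in $\R^p$.

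\subsection{Precision of the Observer}

\begin{theorem}\label{th:upper}
Consider the samples \eqref{eq:data} and the modulus \eqref{eq:omega}, with $\operatorname{rank}L_j\ge p-q$ and $\chi$ as in \eqref{eq:chi}. Algorithm~\ref{alg} and \eqref{eq:obs} form a stack observer of depth $m(2^{q+1}-1)$. For every admissible disturbance and noise and every $t\ge0$,
\begin{equation}\label{eq:main}
\tilde d(t)\in C_q\,\cK(t),\qquad C_q=4(1+\chi)115^q.
\end{equation}
In particular, $\|H\tilde d(t)\|\le C_qE_H(t)$ for all $H$ simultaneously.
\end{theorem}
\begin{proof}
See Sec.~\ref{app:upper}.
\end{proof}

\begin{remark}
Theorem~\ref{th:upper} needs no counterpart of the stack condition in~\cite{zhang}. Along any gain sequence that it covers, the worst-case error of \eqref{eq:obs} is ultimately bounded if and only if this is true of some observer using the same samples. The same holds for convergence to zero. The theorem is pathwise, so the gains may be generated in closed loop.
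\end{remark}

\begin{remark}
Multiplying all $b_i$, $M_i$, and $\epsilon_j$ by one positive number changes neither the stack nor the estimate. Hence, in the noise-free Lipschitz case, $M$ need not be known. In this case, a constant disturbance is recovered exactly as soon as the past gains have no common kernel, since $\cK(t)$ is then bounded and proportional to $M$. In contrast, the residual $\dot d-\Lambda d$ that drives the bound of~\cite{zhang} does not vanish for a nonzero constant.
\end{remark}

\subsection{Necessity of the Stack Depth}

\begin{theorem}\label{th:lower}
Let $1\le q\le p-1$ and $\omega(\tau)=M\tau$ with $M>0$. For every stack observer of depth $2^{q+1}-2$ and every $C>0$, there are $2^{q+1}$ sampling instants, gains of rank at least $p-q$, and an admissible disturbance such that, with noise-free samples,
\[
\|\tilde d(t)\|>C\,E(t)
\]
at the last instant. This remains true if the observer may also store any fixed number of data-dependent bits.
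\end{theorem}
\begin{proof}
See Sec.~\ref{app:lower}.
\end{proof}

For $q=0$, one sample is obviously needed. Hence, for Lipschitz disturbances and arbitrary sampling instants, the least depth that guarantees a finite factor is exactly $2^{q+1}-1$. A rank loss of one requires three samples in every dimension $p\ge2$. Unrestricted gains require $2^p-1$ samples, although $p$ samples can meet the rank condition of CL.

\begin{remark}
Theorem~\ref{th:lower} counts recorded measurements. It does not cover observers that carry further real-valued functions of discarded measurements, such as the integrator state in~\cite{zhang}. Indeed, our observer can also be run by storing only the projectors, centers, and radii, which takes $O(m(q+1)p^2)$ real numbers.
\end{remark}

\section{Case Studies}\label{sec:case}

We now apply Theorem~\ref{th:upper} analytically to three situations. The assumptions on the gains remain in force.

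\subsection{Disturbances With a Bounded Residual}

The following class is the one behind the UUB bound of~\cite{zhang}, started in its ultimate ball.

\begin{corollary}\label{co:res}
Let $\Lambda$ be diagonal with entries in $[-\mu\lambda_0,-\lambda_0]$, where $\lambda_0>0$. Consider the absolutely continuous disturbances with $\|\dot d-\Lambda d\|\le\overline\xi$ and $\|d(0)\|\le D=\overline\xi/\lambda_0$. Run the observer of depth $2^{q+1}-1$ with $\omega(\tau)=(1+\mu)\overline\xi\tau$, and project its estimate onto $D\Ball$. At every time, the Euclidean error is at most $(1+2\mu)C_q$ times the minimax error of this class.
\end{corollary}
\begin{proof}
See Sec.~\ref{app:cor}.
\end{proof}

On this class and these samples, no choice of gain or stack in~\cite{zhang} can therefore improve on our worst-case error by more than this factor.

\subsection{Non-Differentiable Disturbances}

\begin{corollary}\label{co:hol}
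Let the disturbance have a known concave nondecreasing modulus $\overline\omega$ with $\overline\omega(0)=0$, such as $M\tau^\alpha$ with $0<\alpha<1$. Let the sampling instants lie in $[0,T]$ and be at least $h$ apart, where $0<h\le T$. There is a stack observer of depth
\[
\big(\lfloor\log_2(T/h)\rfloor+2\big)\big(2^{q+1}-1\big)
\]
such that, for all $j$ and $H$, $\|H\tilde d(t_j)\|$ is at most $3C_q$ times the minimax error for the modulus $\overline\omega$.
\end{corollary}
\begin{proof}
See Sec.~\ref{app:cor}.
\end{proof}

The factor is independent of $\overline\omega$, $T$, and $h$.

\subsection{Vanishing Excitation}

Let $p=2$, $q=1$, $\omega(\tau)=M\tau$, $\epsilon_j=0$, and $t_j=\ln j$. Let $L_j$ have the single nonzero row $[\,1\ \ a_j\,]$, where $a_j=(-1)^jj^{-2/3}$. Every gain is singular, and the total excitation $\sum_j\|L_j\mathbf e_2\|^2$ of the second coordinate is finite. Subtracting two consecutive constraints \eqref{eq:K} gives
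\[
|a_j-a_{j-1}|\,|f_2(t_j)|\le2M(t_j-t_{j-1}).
\]
Hence $|f_1(t_j)|\le|f_2(t_j)|\le Mj^{2/3}/(j-1)$ for $j\ge2$. With this increasingly fast sampling, Theorem~\ref{th:upper} shows that three stored samples give $\|\tilde d(t)\|=O(Me^{-t/3})$ for every $M$-Lipschitz disturbance.

\section{Conclusion}\label{sec:con}

For Lipschitz disturbances and gains of rank deficiency at most $q$, with a bounded partial condition number at noisy samples, a stack observer can stay within a constant factor of the minimax error exactly when its depth is at least $2^{q+1}-1$. This replaces a conditional UUB bound by a comparison with the best estimate based on all samples, without any excitation assumption. The factor that we prove is large and exponential in $q$, and we do not claim that it is sharp. The optimal factor, the exact depth for $m>1$, and the effect of errors in the gains remain open.

\section*{Appendix: Proofs}

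\subsection{Auxiliary Lemmas}

\begin{lemma}\label{le:int}
If a function on a finite set of nodes has a modulus $\omega$ of the form \eqref{eq:omega}, then so does its piecewise-linear interpolant $f$, extended by constants.
\end{lemma}
\begin{proof}
Between the first and last nodes, the nodes cut $\{(s,s'):s\le s'\}$ into rectangles and triangles. On each of them, $\|f(s')-f(s)\|-b_i-M_i(s'-s)$ is convex and nonpositive at the vertices, hence nonpositive. This holds for every $i$. Moving outside points to the nearest end node does not increase $s'-s$.
\end{proof}

\begin{lemma}\label{le:proj}
Let $\cF$ be the ellipsoid of a cost, $1\le k<p$, and $\zeta\in\cF+r_{k+1}(\cF)\Ball$. There is $w\in2\cF$ such that
\[
\|(I-P)\zeta-w\|\le2a
\]
for every orthogonal projector $P$ of rank $k$ and every $a<\infty$ with $\sup_{v\in\cF}\|Pv\|\le a$.
\end{lemma}
\begin{proof}
Write $\zeta=\zeta_1+\zeta_2$ with $\zeta_1\in\cF$ and $\|\zeta_2\|\le r_{k+1}(\cF)$. Put $Q=Q_k(\cF)$ and $w=\zeta_1+(I-Q)\zeta_2$. Then $w\in2\cF$ by \eqref{eq:long}, and
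\[
(I-P)\zeta-w=-P\zeta_1+(Q-P)\zeta_2.
\]
The first term has norm at most $a$. Orthogonal projectors of equal rank satisfy $\|Q-P\|=\|P(I-Q)\|$~\cite[Thm.~2.5.1]{golub}. So the second term has norm at most
\[
\max_{\|v\|\le\|\zeta_2\|}\|P(I-Q)v\|\le a,
\]
again by \eqref{eq:long}.
\end{proof}

The next lemma explains why a candidate needs to be compared only with the current contents of the registers.

\begin{lemma}\label{le:sel}
Let finitely many items $e$ have times $s_e$, radii $r_e\in[0,\infty)$, and vectors $g_e\in\R^p$. Offer them, in an order of nondecreasing time, to $m$ initially empty registers. At time $s$, register $i$ has radius $\rho=\infty$ if it is empty, and $\rho=r_{e^*}+b_i+M_i(s-s_{e^*})$ if it holds $e^*$. It accepts $e$ if and only if $r_e+b_i<\rho/2$. Suppose that
\begin{equation}\label{eq:meet}
\|g_e-g_{e^*}\|\le r_e+\rho
\end{equation}
whenever $e$ is offered to a register that holds $e^*$ and has radius $\rho$. Then there is a function $f$ with modulus $28\omega$ such that $\|f(s_e)-g_e\|\le28r_e$ for all $e$.
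\end{lemma}
\begin{proof}
Fix $i$ and two items, $e$ before $e'$, and put $\tau=s_{e'}-s_e$. Let register $i$ hold $\bar e$ with radius $\rho_e$ just after $e$ is processed. Define $\bar e'$ and $\rho_{e'}$ likewise. Whether or not $e$ is accepted,
\begin{equation}\label{eq:after}
\rho_e\le2(r_e+b_i)
\end{equation}
and $\|g_e-g_{\bar e}\|\le r_e+\rho_e$. The same holds for $e'$.

Consider a replacement after $e$, up to and including $e'$. It lowers the radius from $\rho^-$ to $\rho^+<\rho^-/2$. By \eqref{eq:meet}, the stored vector moves by at most
\[
\rho^++\rho^-\le3(\rho^--\rho^+).
\]
The drops $\rho^--\rho^+$ add up to $\rho_e+M_i\tau-\rho_{e'}$. Therefore,
\begin{align*}
\|g_e-g_{e'}\|&\le r_e+\rho_e+3(\rho_e+M_i\tau-\rho_{e'})+r_{e'}+\rho_{e'}\\
&\le9r_e+r_{e'}+8b_i+3M_i\tau.
\end{align*}
Minimizing over $i$ yields
\begin{equation}\label{eq:pair}
\|g_e-g_{e'}\|\le10\max(r_e,r_{e'})+8\omega(|s_e-s_{e'}|).
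\end{equation}

Now scan the items in order of nondecreasing radius. Mark $e$ unless an already marked $e'$ satisfies $2\omega(|s_e-s_{e'}|)\le r_e$. Any two marked items satisfy $\max(r_e,r_{e'})<2\omega(|s_e-s_{e'}|)$. Their times are thus distinct, and \eqref{eq:pair} gives $\|g_e-g_{e'}\|\le28\omega(|s_e-s_{e'}|)$. By Lemma~\ref{le:int}, the marked vectors have an interpolant $f$ with modulus $28\omega$. If $e$ is left unmarked because of $e'$, then $r_{e'}\le r_e$ and
\[
\|f(s_e)-g_e\|\le(28+8)\,\omega(|s_e-s_{e'}|)+10r_e\le28r_e.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}

\textit{Step 1: Depth.} By induction on $k$, every index set at level $k$ has at most $2^{k-(p-q)}$ elements. Summing over the registers gives the depth $m(2^{q+1}-1)$. New index sets are formed only from old ones and the new index. All projectors, radii, and decisions depend only on the triples $(t_l,L_l,\epsilon_l)$. Each center $c_{k,i}$ is a linear function of the $y_l$ with $l\in\cA_{k,i}$, with coefficients determined by these triples. Hence Definition~\ref{def:stack} is met.

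\textit{Step 2: Validity.} We show by induction over the operations that all candidate and register costs are at most one at the current value of $d$. This holds for the initial call by \eqref{eq:data}, and the average in Line~5 preserves it. Suppose that a candidate is stored at time $t_j$. By \eqref{eq:pyth}, $d(t_j)-c\in\cF$, so $\|Q(d(t_j)-c)\|\le r$ by \eqref{eq:short}. As long as it remains stored,
\[
\|Q(d(t)-c)\|\le r+b_i+M_i(t-t_j)=\rho_{k,i}(t).
\]
This completes the induction. By \eqref{eq:obs}, all register costs are then at most one at $\hat d(t)$ too. Therefore $\tilde d(t)\in2\cD(t)$, where
\[
\cD(t)=\{v:\|\Pi_{k,i}(t)v\|\le\rho_{k,i}(t)\text{ for all }k,i\}.
\]
It remains to prove that $\cD(t)\subseteq2(1+\chi)115^q\,\cK(t)$.

\textit{Step 3: The inductive claim.} Fix $t$ and a nonzero $v\in\cD(t)$. For a candidate $e$ offered up to time $t$, let $s_e$ be its time, and let $\cF_e,r_e,Q_e$ be the quantities in Line~1. Put $\lambda_k=2\cdot115^{p-k}$. We claim that for $k=p,\dots,p-q$ there is a function $f^k$ on $[0,t]$ with modulus $\lambda_k\omega$ such that $f^k(t)=v$ and
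\begin{equation}\label{eq:claim}
f^k(s_e)\in\lambda_k(\cF_e+r_e\Ball)\quad\text{for all $e$ of level $k$}.
\end{equation}
Candidates with $r_e=\infty$ satisfy \eqref{eq:claim} trivially and are never stored.

For $k=p$, let $e$ have $r_e<\infty$. After $e$ is processed, all registers of level $p$ are nonempty and have the projector $I$. The acceptance rule gives \eqref{eq:after}, and replacements only lower the radii. Hence, for all $i$,
\[
\|v\|\le\rho_{p,i}(t)\le2(r_e+b_i)+M_i(t-s_e),
\]
so $\|v\|\le2r_e+2\omega(t-s_e)$. Define
\[
f^p(s)=\max\{0,\|v\|-2\omega(t-s)\}\,v/\|v\|.
\]
Then $f^p(t)=v$ and $\|f^p(s_e)\|\le2r_e$. Since $\omega$ is nondecreasing and subadditive, $f^p$ has modulus $2\omega$.

\textit{Step 4: From level $k+1$ to level $k$.} Write $f=f^{k+1}$ and $\lambda=\lambda_{k+1}$. For each level-$k$ candidate with $r_e<\infty$, put
\[
g_e=(I-Q_e)f(s_e).
\]
Fix such an $e$ and an index $i$. Let $\cF'$ be the ellipsoid of the level-$(k+1)$ candidate that Line~5 forms from $e$ and register $(k,i)$. Then $\cF'\subseteq\sqrt2\,\cF_e$, so $\|Q_e\zeta\|\le\sqrt2\,r_e$ on $\cF'$. By \eqref{eq:claim} at level $k+1$, Lemma~\ref{le:proj} applies to $\cF'$ and $f(s_e)/\lambda$. Since $2\sqrt2<3$, it gives a vector $w\in2\lambda\cF'\subseteq3\lambda\cF_e$ with $\|g_e-w\|\le3\lambda r_e$. In particular,
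\begin{equation}\label{eq:ge}
g_e\in3\lambda(\cF_e+r_e\Ball).
\end{equation}

Suppose that the register holds $e^*$ and has radius $\rho$ at this moment. Then $\|Q_{e^*}\zeta\|\le\sqrt2\,\rho$ on $\cF'$. So the same $w$ satisfies
\[
\|(I-Q_{e^*})f(s_e)-w\|\le3\lambda\rho.
\]
Moreover, $\|f(s_e)-f(s_{e^*})\|\le\lambda(b_i+M_i(s_e-s_{e^*}))\le\lambda\rho$. The triangle inequality gives
\begin{equation}\label{eq:four}
\|g_e-g_{e^*}\|\le4\lambda(r_e+\rho).
\end{equation}

Append one fictitious last item with time $t$, radius $0$, and vector $v$. If register $(k,i)$ holds $e^*$ and has radius $\rho$ at time $t$, then $v\in\cD(t)$ and $f(t)=v$ give
\[
\|v-g_{e^*}\|\le\|Q_{e^*}v\|+\|f(t)-f(s_{e^*})\|\le(1+\lambda)\rho.
\]
Thus \eqref{eq:four} also holds for this item.

Apply Lemma~\ref{le:sel} to these vectors divided by $4\lambda$, and scale back. We obtain $f^k$ with modulus $112\lambda\omega$ and $\|f^k(s_e)-g_e\|\le112\lambda r_e$. The fictitious item gives $f^k(t)=v$. Together with \eqref{eq:ge}, this proves \eqref{eq:claim} with $\lambda_k=115\lambda$.

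\textit{Step 5: The lowest level.} The candidates of level $p-q$ are the samples themselves. For sample $j$,
\[
\cF_e=\{\zeta:\|L_j\zeta\|\le\epsilon_j\},\qquad r_e=\epsilon_j/\sigma_{p-q}(L_j).
\]
Hence \eqref{eq:claim} yields
\begin{align*}
\|L_jf^{p-q}(t_j)\|&\le\lambda_{p-q}\big(\epsilon_j+\sigma_1(L_j)r_e\big)\\
&\le\lambda_{p-q}(1+\chi)\epsilon_j,
\end{align*}
including when $\epsilon_j=0$. So $f^{p-q}/(\lambda_{p-q}(1+\chi))$ has modulus $\omega$ and satisfies \eqref{eq:K}. Therefore $v\in2(1+\chi)115^q\,\cK(t)$. This proves \eqref{eq:main}, and the last assertion of the theorem follows from \eqref{eq:minimax}.\qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

By scaling, we may take $M=1$. Let $\beta\ge0$ be the number of additional bits, and set
\[
\bar q=q+1,\quad N=2^{\bar q}-1,\quad G=2^{N+\beta},\quad\eta=\frac1{2\bar qNG}.
\]
Choose $\Gamma\ge3$ with $\Gamma>2^{\bar q+2}C/\eta$.

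\textit{Step 1: The samples.} The \emph{type} $\ell(j)$ of a positive integer $j$ is the largest $\ell$ such that $2^{\ell-1}$ divides $j$. The types run $1,2,1,3,1,2,1,\dots$. Put $t_1=0$ and $t_{j+1}=t_j+\Gamma^{\ell(j)}$ for $j\le N$. For $j\le N$, let the nonzero rows of $L_j$ be
\[
\sum_{i=1}^{\ell(j)}\Gamma^{-i}\mathbf e_i^\top\qquad\text{and}\qquad\mathbf e_{\bar q+1}^\top,\dots,\mathbf e_p^\top.
\]
These gains have rank $p-q$. The last gain will be $L_{N+1}=I-\mathbf e_k\mathbf e_k^\top$, where $k\le\bar q$ is chosen in Step~4. Its rank is $p-1\ge p-q$.

\textit{Step 2: The minimax error is small.} Let $f$ be $1$-Lipschitz with $L_jf(t_j)=0$ for $j\le N$. We show by induction on $i$ that
\begin{equation}\label{eq:tail}
\Big|\sum_{l=i}^{\ell(j)}\Gamma^{-l}f_l(t_j)\Big|\le2^i-2\quad\text{if }j\le N,\ \ell(j)\ge i.
\end{equation}
For $i=1$, this is the constraint itself. Assume \eqref{eq:tail} for $i$, and let $j\le N+1$ have $\ell(j)>i$. The index $j'=j-2^{i-1}$ has type $i$, so $|f_i(t_{j'})|\le(2^i-2)\Gamma^i$. Strictly between $j'$ and $j$ there are $2^{i-1-l}$ indices of each type $l<i$, and no others. Since $\Gamma\ge3$,
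\[
t_j-t_{j'}=\Gamma^i+\sum_{l<i}2^{i-1-l}\Gamma^l\le2\Gamma^i.
\]
It follows that
\begin{equation}\label{eq:coord}
|f_i(t_j)|\le2^i\Gamma^i.
\end{equation}
For $j\le N$, removing the term $l=i$ from \eqref{eq:tail} now proves \eqref{eq:tail} for $i+1$.

Because $\ell(N+1)=\bar q+1$, the bound \eqref{eq:coord} holds at $j=N+1$ for all $i\le\bar q$. The last gain forces all coordinates of $f(t_{N+1})$ except the $k$-th to vanish. By \eqref{eq:minimax}, for every choice of $k$,
\begin{equation}\label{eq:small}
E(t_{N+1})\le2^{k+1}\Gamma^k.
\end{equation}

\textit{Step 3: Every measurement matters.} For $a\in\{1,\dots,G\}^N$, define functions $\phi_1,\dots,\phi_{\bar q}$ on $\{1,\dots,N+1\}$ successively. For each multiple $\nu$ of $2^i$ in this range, put $\nu'=\nu-2^{i-1}$ and
\begin{equation}\label{eq:phi}
\phi_i(j)=a_{\nu'}-\sum_{l<i}\phi_l(\nu'),\qquad\nu-2^i<j\le\nu.
\end{equation}
Every $j\le N$ of type $i$ is such a midpoint $\nu'$. Hence
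\begin{equation}\label{eq:fit}
\sum_{l\le\ell(j)}\phi_l(j)=a_j,\qquad j\le N.
\end{equation}

A \emph{signed sum} over an index range is a sum of the corresponding $a_j$ with coefficients $\pm1$ that do not depend on $a$. For every multiple $\nu$ of $2^i$, we have:
\begin{enumerate}
\item $\phi_i(\nu)$ is a signed sum over $\nu-2^i<j\le\nu'$;
\item $\sum_{l\le i}\phi_l(\nu)$ is a signed sum over $\nu-2^i<j<\nu$.
\end{enumerate}
Indeed, 2) is trivial for $i=0$. Statement 2) for $i-1$ at $\nu'$, with \eqref{eq:phi}, gives 1) for $i$. Adding 2) for $i-1$ at $\nu$ gives 2) for $i$.

In particular, $|\phi_i|\le NG$. Also, $\phi_i(N+1)$ is a signed sum over
\[
\mathcal I_i=\{j:\ 2^{\bar q}-2^i<j\le2^{\bar q}-2^{i-1}\},
\]
and the sets $\mathcal I_1,\dots,\mathcal I_{\bar q}$ partition $\{1,\dots,N\}$.

Define $d^a_i(t_j)=\eta\Gamma^{i+1}\phi_i(j)$ for $i\le\bar q$, set the other coordinates to zero, and interpolate linearly. If $\phi_i(j+1)\ne\phi_i(j)$, then $2^i$ divides $j$, so $t_{j+1}-t_j\ge\Gamma^{i+1}$. Each of the first $\bar q$ coordinates thus has slope at most $2\eta NG=1/\bar q$ in absolute value, and $d^a$ is admissible. By \eqref{eq:fit}, the only nonzero entry of $y_j$ is $\eta\Gamma a_j$, for each $j\le N$.

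\textit{Step 4: One measurement is lost.} Run the observer on the first $N$ samples of each $d^a$. Its index set $\cA(N)$ is a proper subset of $\{1,\dots,N\}$. There are fewer than $G$ possible pairs of an index set and a string of $\beta$ bits. So one pair occurs for more than $G^{N-1}$ vectors $a$. Choose $j_0$ outside the index set of this pair. Two of these vectors, $a\ne a'$, agree in all coordinates other than $j_0$. After sample $N$, the observer therefore holds identical information for $d^a$ and $d^{a'}$.

Choose $k$ with $j_0\in\mathcal I_k$. This is allowed, because the first $N$ updates do not depend on $L_{N+1}$. By Step~3,
\[
d^a(t_{N+1})-d^{a'}(t_{N+1})=\pm\eta\Gamma^{k+1}(a_{j_0}-a'_{j_0})\,\mathbf e_k.
\]
The last measurements coincide, and so do the two estimates. For one of the two disturbances,
\[
\|\tilde d(t_{N+1})\|\ge\tfrac12\eta\Gamma^{k+1}>C\,2^{k+1}\Gamma^k\ge C\,E(t_{N+1}),
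\]
by the choice of $\Gamma$ and \eqref{eq:small}.\qed

\subsection{Proofs of Corollaries~\ref{co:res} and~\ref{co:hol}}\label{app:cor}

For Corollary~\ref{co:res}, variation of constants gives $\|d\|\le D$. Hence $\|\dot d\|\le(1+\mu)\overline\xi$, and Theorem~\ref{th:upper} applies. After the projection, the error is at most
\[
\min\{C_qR_I(t),2D\}\le C_q\min\{R_I(t),D\}.
\]
Conversely, let $f$ have modulus $\omega$ and satisfy \eqref{eq:K}, and let $g$ be its pointwise projection onto $D\Ball$. The projection is nonexpansive and multiplies each value by a number in $[0,1]$. So $g$ satisfies \eqref{eq:K}, and $\|\dot g-\Lambda g\|\le(1+2\mu)\overline\xi$ almost everywhere. Both $\pm g/(1+2\mu)$ belong to the class and can produce zero data. The minimax error of the class is therefore at least $\min\{R_I(t),D\}/(1+2\mu)$.

For Corollary~\ref{co:hol}, put $\tau_l=2^lh$ for $0\le l\le\lfloor\log_2(T/h)\rfloor$ and
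\[
\omega(\tau)=\min\Big\{\overline\omega(h)\frac{\tau}{h},\ \min_l\,\overline\omega(\tau_l)\Big(1+\frac{\tau}{\tau_l}\Big)\Big\}.
\]
This has the form \eqref{eq:omega} with $m=\lfloor\log_2(T/h)\rfloor+2$. Since $\overline\omega$ is nondecreasing and $\overline\omega(\tau)/\tau$ is nonincreasing, we have $\overline\omega\le\omega$ on $[h,\infty)$, $\omega\le\overline\omega$ on $[0,h]$, and $\omega\le3\overline\omega$ on each $[\tau_l,2\tau_l]$. By the first inequality and Lemma~\ref{le:int}, the disturbance agrees at all sampling instants with a function of modulus $\omega$. Hence \eqref{eq:main} holds at these instants. By the other two inequalities, $\omega\le3\overline\omega$ on $[0,T]$. So the set $\cK(t_j)$ for $\omega$ lies in three times the corresponding set for $\overline\omega$. The first inequality in \eqref{eq:minimax}, which holds for any modulus, completes the proof.\qed

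\end{document}
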